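\documentclass[pre,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\tilde O}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{The dynamic range of the contact process peaks at criticality\\ on homogeneous networks of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study, without closure approximations, the response of networks of two-state excitable elements to a Poisson stimulus. The model is the contact process, that is, the susceptible-infected-recovered-susceptible system with no refractory period. On every infinite connected vertex-transitive graph of sufficiently large degree, we prove that the standard 10\%--90\% dynamic range and the sensitivity increase strictly with the coupling up to the transition to self-sustained activity, and decrease strictly beyond it. On the $d$-dimensional hypercubic lattice, the critical point is the unique maximizer of the dynamic range for $d\ge18$, and the maximum is a strictly decreasing function of $d$ for all sufficiently large $d$. For every $d\ge1$, the dynamic range increases throughout the subcritical phase, and its critical value strictly exceeds the mean-field value.
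\end{abstract}

\maketitle

\section{Introduction}

A sensory system must represent stimuli over a much wider range of intensities than any one of its neurons can. Kinouchi and Copelli~\cite{KC} proposed a collective explanation. Coupling among excitable elements amplifies weak stimuli, but excessive coupling creates a self-sustained background that hides them. The dynamic range should therefore be largest at the phase transition between the two regimes. They also suggested that the enhancement given by mean-field theory for random graphs is a lower bound for other topologies. Evidence for a critical peak was later found in cortical cultures~\cite{Shew}.

Assis and Copelli~\cite{AC} examined these ideas for the susceptible-infected-recovered-susceptible (SIRS) model on hypercubic lattices. From simulations and from single-site and pair approximations, they concluded that the peak lies exactly at the transition and that its height decreases with the dimension. They expected the first conclusion to hold for nearly every topology. Later theories treat general networks by neglecting correlations or loops~\cite{LSR,ZP}, and heterogeneous elements can produce several peaks~\cite{GCR}. We know of no proof of these predictions for an interacting lattice model.

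Why is a proof not immediate? The dynamic range is measured at responses of order one, which vary smoothly across the transition. Only the baseline activity is singular there. Just above the transition, amplification keeps improving while the baseline starts to rise, and the location of the peak depends on which effect is faster. Rigorous results for the contact process give sharpness of the transition and inequalities for its exponents~\cite{AB,BG91,AJ}, and in high dimensions the exponents themselves~\cite{Sakai}. Exponents do not decide this competition, which in mean-field theory is between two amplitudes.

Here we prove the predictions for the SIRS model with no refractory period, in the following ranges. The peak is at the transition on all homogeneous networks of large degree, whatever their geometry, and on $\Z^d$ for $d\ge18$. The mean-field value is a strict lower bound on $\Z^d$ for all $d$. The height of the peak decreases with $d$ when $d$ is large. The main tools are bounds on the response with the exact mean-field constants, and a convexity property that turns them into bounds on derivatives. The former build on Swart's idea of exponentiating a harmonic function of the critical process~\cite{Swart}.

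\section{Model and main results}

A \emph{homogeneous network} is an infinite, connected, vertex-transitive simple graph $G$ of finite degree $z$. We fix a site $o$, and set $p(x,y)=1/z$ for neighbors and $p(x,y)=0$ otherwise. An active site becomes quiescent at rate 1. A quiescent site becomes active at rate $h$, plus $\lambda$ for each active neighbor. This is the model of Ref.~\cite{AC} with refractory time $\gamma^{-1}=0$. We use the branching parameter $\sigma\equiv\lambda z$.

For $h>0$ there is a unique stationary state. Its density of active sites $\rho(\sigma,h)$ increases with $h$ from a baseline $\rho_0(\sigma)$ to 1. The critical point is $\sigma_c\equiv\inf\{\sigma:\rho_0(\sigma)>0\}\in[1,\infty)$. As in Refs.~\cite{KC,AC}, define $h_\eta$ and the dynamic range $\Delta$ by
\begin{equation}
\rho(\sigma,h_\eta)=\rho_0+\eta(1-\rho_0),\qquad
\Delta(\sigma)\equiv10\log_{10}\frac{h_{0.9}}{h_{0.1}} .
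\end{equation}
The \emph{sensitivity} is $1/h_{0.1}$. Mean-field theory gives $\sigma_c=1$ and a peak of height $\Delta_{\rm MF}=10\log_{10}729$.

Let $\Delta_c\equiv\lim_{\sigma\uparrow\sigma_c}\Delta(\sigma)$. This equals $\Delta(\sigma_c)$ whenever $\rho_0(\sigma_c)=0$, which is known on $\Z^d$~\cite{BG90}. We do not assume continuity of the transition on other networks. Finally, let $\pi$ be the probability that simple random walk on $G$ returns to its starting point.

\begin{theorem}[Location of the peak]\label{t:peak}
(a) There is an absolute constant $z_0$ such that, on every homogeneous network with $z\ge z_0$, the dynamic range and the sensitivity are strictly increasing on $[0,\sigma_c)$ and strictly decreasing on $[\sigma_c,\infty)$.

(b) On every homogeneous network with $\sigma_c\le16/15$, one has $\Delta(\sigma)<\Delta_c$ for all $\sigma\ne\sigma_c$. The hypothesis holds if $z\ge z_0$ or $\pi\le1/32$. In particular it holds on $\Z^d$ for $d\ge18$ and on regular trees with $z\ge33$.
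\end{theorem}

\begin{theorem}[Mean field is a lower bound]\label{t:floor}
On every homogeneous network with $\sigma_c\le4$, and in particular on $\Z^d$ for every $d\ge1$, the dynamic range is strictly increasing on $[0,\sigma_c)$, and
\begin{equation}\label{e:floor}
\Delta_c-\Delta_{\rm MF}\ \ge\ 10\log_{10}\Big(1+\frac{\sigma_c-1}{5}\Big)\ \ge\ 10\log_{10}\Big(1+\frac1{5(z-1)}\Big).
\end{equation}
\end{theorem}

\begin{theorem}[Dependence on dimension]\label{t:dim}
For all sufficiently large $d$, the maximum dynamic range on $\Z^{d+1}$ is strictly smaller than on $\Z^d$.
\end{theorem}

The hypotheses on $\sigma_c$ are checked with the Holley-Liggett bound $\sigma_c(\Z^d)\le4$~\cite{HL} and the following auxiliary lemma, proved in the Appendix. Part (a) is Griffeath's bound~\cite{Gr}. Part (b) was proved for spread-out lattices in Ref.~\cite{BDS}.

\begin{lemma}\label{l:crit}
(a) If $\pi<1/2$, then $\sigma_c\le1/(1-2\pi)$. (b) As $z\to\infty$, $\sigma_c\to1$ uniformly over homogeneous networks.
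\end{lemma}

On a tree, $\pi=1/(z-1)$. On $\Z^d$, $(1-\pi)^{-1}=\int_0^\infty[e^{-t/d}I_0(t/d)]^d\,dt$, where $I_0$ is the modified Bessel function. This decreases with $d$ by Jensen's inequality, and gives $\pi\simeq0.0295<1/32$ for $d=18$ and $\pi\sim1/(2d)$ for large $d$.

\section{Mean-field bounds}

\subsection{Duality}

Let $A_t$ be the set of active sites of the unstimulated process started from a finite set. We use the graphical construction~\cite{Lig}, with recovery marks at rate 1 and arrows from $x$ to $y$ at rate $\sigma p(x,y)$. The generator is
\[
L_\sigma F(A)=\sum_{x\in A}[F(A\setminus x)-F(A)]+\sigma\sum_{\partial A}p(x,y)[F(A\cup y)-F(A)],
\]
where $\sum_{\partial A}$ runs over $x\in A$ and $y\notin A$. Add stimulus marks at rate $h$ and reverse time. A site is then active in the stationary state exactly when its cluster contains a stimulus mark. Hence the probability that all of $A$ is quiescent is
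\begin{equation}\label{e:dual}
u(A)=\E_A\exp\Big(-h\int_0^\infty|A_t|\,dt\Big),\qquad L_\sigma u(A)=h|A|\,u(A).
\end{equation}
Its limit $u_0(A)$ as $h\downarrow0$ is the extinction probability. We write $u=u(\{o\})=1-\rho$, $u_0=1-\rho_0$ and $K=1+\sigma+h$. Harris's correlation inequality gives
\begin{equation}\label{e:harris}
u(A\cup y)\ge u\cdot u(A).
\end{equation}

We will use the following \emph{comparison principle}. If $0\le F\le1$, $F(\emptyset)=1$ and $L_\sigma F\le h|A|F$, then $u(A)\le F(A)$. Indeed, $F(A_t)\exp(-h\int_0^t|A_s|ds)$ is a bounded supermartingale. For $h=0$ the conclusion is $u_0(A)\le F(A)$.

\begin{lemma}\label{l:der}
For $h>0$,
\[
\frac{u\rho}{K}\le\partial_\sigma\rho\le\rho\,\partial_h\rho,\qquad
hu^2\le h\,\partial_h\rho\le u\ln\frac{u_0}{u}.
\]
\end{lemma}

\emph{Proof.} Let $\mathcal Gf=\E_{\{o\}}\int_0^\infty e^{-h\int_0^t|A_s|ds}f(A_t)\,dt$. Taking difference quotients in Eq.~(\ref{e:dual}), which are dominated because $\mathcal G|A|\le1/h$, gives
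\[
\partial_h\rho=\mathcal G\big(|A|u(A)\big),\qquad
\partial_\sigma\rho=\mathcal G\Big(\sum_{\partial A}p(x,y)[u(A)-u(A\cup y)]\Big).
\]
Now Eq.~(\ref{e:harris}) yields $\partial_\sigma\rho\le\rho\,\partial_h\rho$, an inequality of Aizenman-Barsky type~\cite{AB,AJ}.

For the lower bounds, keep only singletons. Extinction occurs only from a singleton, at rate 1, so $\mathcal G\mathbf 1_{|A|=1}=u$. This gives $\partial_h\rho\ge u^2$. For two neighbors, let $P$ be the stationary probability that a specified one is active and the other is not. Both are active with probability $\rho-P$, and balancing the flux through that state gives $2(\rho-P)\le2(\sigma+h)P$. Thus $P\ge\rho/K$ and $\partial_\sigma\rho\ge u\rho/K$.

The last inequality holds because $\ln u$ is convex in $h$. \qed

\subsection{Single-site bounds}

At $\sigma_c$ one has $\int_0^\infty\E_{\{o\}}|A_t|\,dt=\infty$. Otherwise $\E_{\{o\}}|A_t|<1$ for some $t$, which would persist slightly above $\sigma_c$ and force extinction there by submultiplicativity. Therefore $h/\rho(\sigma_c,h)\to0$ as $h\downarrow0$. Since $1-u(A)\le|A|\rho$, we can choose a sequence $h\downarrow0$ along which
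\[
H(A)\equiv\lim\frac{1-u(A)}{\rho}\qquad(\sigma=\sigma_c)
\]
exists for all finite $A$. Then $H(\emptyset)=0$, $H(\{x\})=1$ and $L_{\sigma_c}H=0$.

The increment $H(y|A)\equiv H(A\cup y)-H(A)$ is a limit of probabilities that $A$ is quiescent given that $y$ is active. So it lies in $[0,1]$ and is nonincreasing in $A$. Harmonicity reads
\begin{equation}\label{e:harm}
\Theta(A)\equiv\sum_{x\in A}H(x|A\setminus x)=\sigma_c\sum_{\partial A}p(x,y)H(y|A),\qquad 0\le\Theta(A)\le|A|.
\end{equation}

Let $\hat h(\sigma,u)\equiv\inf\{h>0:1-\rho(\sigma,h)\le u\}$ be the inverse response function.

\begin{lemma}\label{l:mf}
For $0<u<u_0(\sigma)$,
\begin{equation}\label{e:sand}
(1-u)\Big(\frac1u-\sigma\Big)\le\hat h(\sigma,u)\le(1-u)\Big(\frac1u-\frac{\sigma}{\sigma_c}\Big).
\end{equation}
On $[\sigma_c,\infty)$, the function $\xi_0(\sigma)\equiv\sigma u_0(\sigma)$ is nonincreasing and takes values in $[1,\sigma_c]$.
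\end{lemma}

\emph{Proof.} Equation~(\ref{e:dual}) for a singleton, together with Eq.~(\ref{e:harris}), gives $Ku\ge1+\sigma u^2$. This is the lower bound in Eq.~(\ref{e:sand}). Letting $h\downarrow0$ gives $\xi_0\ge1$.

Let $0<a<1$, and let $W$ be a set function with increments in $[0,1]$. For $0\le D\le1$, convexity gives $a^{-D}-1\le D(1-a)/a$ and $a^D-1\le-D(1-a)$. Hence
\begin{equation}\label{e:exp}
\frac{L_\sigma a^W}{a^W}\le(1-a)\Big[\frac1a\sum_{x\in A}W(x|A\setminus x)-\sigma\sum_{\partial A}p(x,y)W(y|A)\Big].
\end{equation}
For $W=H$ and $a\le\sigma_c/\sigma$, the right side is at most $(1-a)(1/a-\sigma/\sigma_c)|A|$. The comparison principle gives both $u_0\le\sigma_c/\sigma$ and the upper bound in Eq.~(\ref{e:sand}).

It remains to show $\xi_0(\sigma')\le\xi_0(\sigma)$ when $\sigma'>\sigma$ and $a\equiv u_0(\sigma)<1$. Take $F(A)=u_0(A)^s$, with $u_0(A)$ computed at $\sigma$ and $s>1$ defined by $a^{s-1}=\sigma/\sigma'$. The ratios $r=u_0(A\cup y)/u_0(A)$ lie in $[a,1]$, so by convexity
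\[
r^{-s}-1\le(r^{-1}-1)\,a^{1-s}\,\frac{1-a^s}{1-a},\qquad
r^s-1\le(r-1)\,\frac{1-a^s}{1-a}.
\]
Thus $L_{\sigma'}F/F$ is at most a positive multiple of $L_\sigma u_0/u_0=0$. Comparison gives $u_0(\sigma')\le a^s=a\sigma/\sigma'$. \qed

\subsection{Pair correction}

Correlations between neighbors push $\sigma_c$ above 1. The next lemma shows that they also strengthen the critical response.

\begin{lemma}\label{l:pair}
One has $\sigma_c\ge z/(z-1)$ and, for $0<a<1$,
\begin{equation}\label{e:pair}
\hat h(\sigma_c,a)\le\frac{(1-a)^2}{a}\,\frac{1+a}{1+\sigma_ca}.
\end{equation}
\end{lemma}

\emph{Proof.} For $x\ne y$ put $g(x,y)=2-H(\{x,y\})=1-H(y|\{x\})$. Equation~(\ref{e:harm}) for a singleton gives
\begin{equation}\label{e:g}
\sum_yp(x,y)g(x,y)=1-1/\sigma_c .
\end{equation}
For two neighbors, with $D=1-g(x,y)$, Eq.~(\ref{e:harm}) and the monotonicity of the increments give $2D\le2(1-\sigma_cD/z)$. The average of $D$ over $y$ is $1/\sigma_c$. Hence $\sigma_c\ge1+\sigma_c/z$, which is the first claim.

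Let $n=|A|$. For distinct $x,y\in A$ we have $g(x,y)\le1-H(x|A\setminus x)$, so $\sum_{x,y\in A}p(x,y)g(x,y)\le n-\Theta$. For $x\in A$ and $y\notin A$ we have $1-H(y|A)\ge g(x,y)$. Therefore
\[
\sigma_c\sum_{\partial A}p(x,y)-\Theta\ \ge\ \sigma_c\sum_{\partial A}p(x,y)g(x,y)\ \ge\ (\sigma_c-1)n-\sigma_c(n-\Theta),
\]
that is, $\sigma_c\sum_{\partial A}p(x,y)\ge(1+\sigma_c)\Theta-n$.

Take $W=(1-\kappa)H+\kappa|A|$ with $\kappa=(1-a)/(1+\sigma_ca)$. At $\sigma=\sigma_c$, the bracket in Eq.~(\ref{e:exp}) is at most
\[
\Big[(1-\kappa)\frac{1-a}{a}-\kappa(1+\sigma_c)\Big]\Theta+\kappa\,\frac{1+a}{a}\,n .
\]
The coefficient of $\Theta$ vanishes, and the comparison principle gives Eq.~(\ref{e:pair}). \qed

\subsection{Convexity}

In mean-field theory, the points defining $h_{0.1}$ and $h_{0.9}$ move along curves of constant $\sigma u$ above the transition. We now study the exact response along such curves.

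Let $\alpha=\sigma/K$ and $\beta=1/K$. At each step of the embedded jump chain, a uniformly chosen site of $A_t$ emits an arrow with probability $\alpha$, recovers with probability $\beta$, and otherwise meets a stimulus mark. Summing over histories that die out before meeting a stimulus,
\begin{equation}\label{e:series}
u=\sum_{n,j\ge0}c_{n,j}\,\alpha^n\beta^{j+1},\qquad
\sigma u=\sum_{n,j\ge0}c_{n,j}\,\alpha^{n+1}\beta^{j}.
\end{equation}
Here $n$ counts all arrows and $j$ counts those that activate a quiescent site. The coefficients $c_{n,j}\ge0$ depend only on $G$, and $c_{0,0}=1$. The first sum is at most 1 for $\alpha+\beta\le1$, so $u$ is analytic for $h>0$. Let $\langle\cdot\rangle$ denote the average with weights proportional to the terms of this sum.

\begin{lemma}\label{l:conv}
Fix the value of $\sigma u$ in $(0,1)$, and regard $\hat h$ and $K=1+\sigma+\hat h$ as functions of $\sigma$ on the range where $u<1$. Then $\ln K$ is a smooth convex function of $\ln\sigma$, and
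\begin{equation}\label{e:conv}
\sigma\hat h'=1+\hat h-\omega\quad\text{with}\quad0\le\omega\le K\langle j\rangle,\qquad\quad
\sigma^2\hat h''\ge-K/4 .
\end{equation}
\end{lemma}

\emph{Proof.} Since $u<\min(1,1/\sigma)\le u_0$, we have $\hat h>0$, and the curve is smooth. The second sum in Eq.~(\ref{e:series}) is a convex function of $(\ln\sigma,\ln K)$ on the convex domain $K>1+\sigma$, and it decreases with $K$. Its sublevel set is thus convex, and it is the epigraph of $\ln K$.

Implicit differentiation gives $v\equiv d\ln K/d\ln\sigma=\langle n+1\rangle/\langle n+1+j\rangle$. This is the first formula, with $\omega=K\langle j\rangle/\langle n+1+j\rangle$. Convexity says $\sigma^2K''/K+v-v^2\ge0$, which gives the second. \qed

\section{Dependence on the coupling}

\subsection{Subcritical regime}

\emph{Proof of Theorem~\ref{t:floor}.} For $\sigma<\sigma_c$ we have $h_\eta=\hat h(\sigma,1-\eta)$ and $-d\ln h_\eta/d\sigma=\partial_\sigma\rho/(h\partial_h\rho)$. By Eq.~(\ref{e:sand}), $h_{0.1}\le1/9$ and $h_{0.9}\ge0.9(10-\sigma)$. Lemma~\ref{l:der} then gives
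\[
-\frac{d\ln h_{0.1}}{d\sigma}\ge\frac{0.1}{(10/9+\sigma)\ln(10/9)}>\frac{0.949}{10/9+\sigma},\qquad
-\frac{d\ln h_{0.9}}{d\sigma}\le\frac1{10-\sigma}.
\]
For $\sigma\le4$ the first bound exceeds $0.18$ and the second is at most $1/6$. So the sensitivity and $\Delta$ are both strictly increasing.

By continuity, Eq.~(\ref{e:sand}) and Eq.~(\ref{e:pair}),
\[
10^{\Delta_c/10}=\frac{\hat h(\sigma_c,0.1)}{\hat h(\sigma_c,0.9)}
\ge\frac{81(10-\sigma_c)(1+0.9\sigma_c)}{1.9}
=729\Big[1+(\sigma_c-1)\frac{7.1-0.9\sigma_c}{17.1}\Big].
\]
The last fraction exceeds $1/5$ for $\sigma_c\le4$. With $\sigma_c-1\ge1/(z-1)$, this proves Eq.~(\ref{e:floor}). \qed

\subsection{Supercritical regime}

Assume $\sigma_c\le16/15$. The subcritical statements of Theorem~\ref{t:peak} have just been proved. For $\sigma\ge\sigma_c$ and $1\le\xi\le\sigma_c$, define
\[
h_-=\hat h(\sigma,0.9\,\xi/\sigma),\qquad h_+=\hat h(\sigma,0.1\,\xi/\sigma),\qquad R(\sigma,\xi)=h_+/h_- .
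\]
These are positive and smooth because $0.9\xi\le0.96$. At $\xi=\xi_0(\sigma)$ we have $h_-=h_{0.1}$ and $h_+=h_{0.9}$, so
\begin{equation}\label{e:DR}
\Delta(\sigma)=10\log_{10}R(\sigma,\xi_0(\sigma)),\qquad\Delta_c=10\log_{10}R(\sigma_c,\sigma_c).
\end{equation}
All singular behavior is now contained in the monotone function $\xi_0$.

\emph{$R$ is increasing in $\xi$.} At fixed $\sigma$, $\partial\ln\hat h/\partial\ln u=-1/Z$ with $Z=h\partial_h\rho/u$. By Lemmas~\ref{l:der} and~\ref{l:mf}, $Z_-\le\ln(\sigma_c/0.9)<0.2$ at $h_-$, while $Z_+\ge hu\ge(1-u)(1-\sigma u)>0.8$ at $h_+$. Hence $\partial\ln R/\partial\ln\xi=1/Z_--1/Z_+>0$.

\medskip
\emph{Proof of Theorem~\ref{t:peak}(b).} Since $\xi_0\le\sigma_c$, it suffices to show $R(t\sigma_c,\sigma_c)<R(\sigma_c,\sigma_c)$ for $t>1$. Set $\xi=\sigma_c$ and regard $h_\pm$ as functions of $t=\sigma/\sigma_c$.

By Eq.~(\ref{e:conv}), $(1+h_+)/t$ is nonincreasing. By Eq.~(\ref{e:sand}), $h_+(1)>8$. Therefore
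\[
h_+(t)<h_+(1)\big[1+\tfrac98(t-1)\big].
\]
Put $s=t-0.9$ and $y=10\,h_-(1)$. It remains to prove
\begin{equation}\label{e:goal}
h_-(t)\ge h_-(1)\big[1+\tfrac98(t-1)\big]=y\,(0.08875+0.1125\,s).
\end{equation}
The function $h_-$ extends to $t\ge0.9$, and Eq.~(\ref{e:sand}) gives
\begin{equation}\label{e:lin}
2s/45\le h_-(t)\le s/9 .
\end{equation}
Thus $K\le1+16t/15+s/9$, and Eq.~(\ref{e:conv}) gives $h_-''\ge-K/(4t^2)\ge-0.61$. Interpolation at the points $0.9$ and $1$ yields
\[
h_-(t)\ge ys-0.305\,s\,(t-1).
\]
If $s\le2.9y$, this implies Eq.~(\ref{e:goal}), whose right side equals $ys-0.8875\,y(t-1)$. If $s\ge2.9y$, then using also $y\le1/9$, that right side is at most $s\,(0.08875/2.9+0.0125)<2s/45$, and Eq.~(\ref{e:lin}) applies.

The sufficient conditions for $\sigma_c\le16/15$ follow from Lemma~\ref{l:crit}. \qed

\emph{Proof of Theorem~\ref{t:peak}(a).} Let $\omega_\pm$ be the values of $\omega$ at $h_\pm$. We claim that, for large $z$,
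\begin{equation}\label{e:omega}
\omega_-\le0.97\qquad\text{for all }\sigma\ge\sigma_c\text{ and }\xi\in[1,\sigma_c].
\end{equation}

Consider first large $\sigma$. Since $u\ge\beta$, we have $\alpha\le\sigma u\le0.96$ and
\[
\omega_-\le K\langle j\rangle\le\sum_{j\ge1}j\beta^{j-1}\sum_nc_{n,j}\alpha^n .
\]
A history with $j=1$ consists of one activation, any number of arrows within the resulting pair, and two recoveries. So the inner sum equals $\alpha/(1-\alpha/z)$ for $j=1$. For every $j$ it is at most $(1-\alpha)^{-j-1}\le25^{j+1}$, as one sees by putting $\beta=1-\alpha$ in Eq.~(\ref{e:series}). Since $\beta\le1/\sigma$, Eq.~(\ref{e:omega}) holds for $z\ge200$ and $\sigma\ge\sigma_1$, where $\sigma_1$ is an absolute constant.

For $\sigma\le\sigma_1$, let $z\to\infty$. Then $\sigma_c\to1$ by Lemma~\ref{l:crit}(b). By Eq.~(\ref{e:sand}), $K=1+\sigma+h_-$ converges to $\sigma/0.9+0.9$ on $[0.95,\sigma_1+1]$, uniformly in $\sigma$, $\xi$ and $G$. The convexity in Lemma~\ref{l:conv} implies that $K'$ converges uniformly on $[1,\sigma_1]$ as well. Hence $\omega_-=K-\sigma K'\to0.9$, and the claim is proved.

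By Eq.~(\ref{e:sand}), $R\ge(10-\xi)/(10/9-\xi/\sigma_c)>50$. Therefore
\[
\sigma\,\partial_\sigma\ln R=\frac{1-\omega_+}{h_+}-\frac{1-\omega_-}{h_-}\le\frac{1-0.03R}{h_+}<0 .
\]
So $R$ is strictly decreasing in $\sigma$ and increasing in $\xi$, while $\xi_0$ is nonincreasing. By Eq.~(\ref{e:DR}), $\Delta$ is strictly decreasing. Likewise $h_-$ is strictly increasing in $\sigma$ and decreasing in $\xi$, so $h_{0.1}$ is strictly increasing. \qed

\section{Dependence on the dimension}

We now prove Theorem~\ref{t:dim}. By Theorem~\ref{t:peak}(b), the maximum dynamic range is $\Delta_c$. We will expand it to second order in $1/d$. No coefficient has to be computed, because Eq.~(\ref{e:floor}) fixes the sign of the first one. Expansions of this kind are classical for percolation thresholds~\cite{HS}.

Throughout, $d$ is large, $\sigma\le\sigma_c\le1+2/d$, and $T=20\ln d$. The symbol $\tO$ allows factors that are bounded powers of $\ln d$.

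\subsection{Decay of the two-point function}

Let $A_t^v$ be the process started from $\{v\}$, with one graphical construction for all $v$. Put
\[
\tau_t(x)=\mathbb P(x\in A_t^o),\qquad a(t)=\max_x\tau_t(x),\qquad m=\sup_t\E|A^o_t| .
\]
We have $\tau_{s+t}\le\tau_s*\tau_t$ and $\tau_t\le e^{(\sigma-1)t}q_t$, where $q_t$ is the kernel of the random walk with jump rate $\sigma$.

For $v\ne o$, let $J_t^v=A_t^o\cap A_t^v$. Call an arrow between a site of $A_t^o\setminus A_t^v$ and a site of $A_t^v\setminus A_t^o$ a \emph{merger}. Then $J_t^v$ consists of the descendants of mergers. By the van den Berg-Kesten (BK) inequality for disjoint paths~\cite{BG91,Lig}, the mean rate of mergers is at most
\[
b_t(v)\equiv2\sigma(\tau_t*p*\tau_t)(v),\qquad\text{so that}\qquad\E|J_t^v|\le m\int_0^tb_s(v)\,ds .
\]

The next lemma is a weak form of the mean-field behavior established by Sakai~\cite{Sakai}. We need it uniformly in $d$, and prove it directly by a bootstrap of the kind used with the lace expansion.

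\begin{lemma}\label{l:decay}
At $\sigma=\sigma_c$, one has $m\le3/2$ and $\int_T^\infty a(t)^{1/2}dt=O(d^{-5})$.
\end{lemma}

\emph{Proof.} Let $X_1,\dots,X_4$ be independent, with a law $\nu$ on $\Z^d$ that is invariant under permutations and sign changes of coordinates. Put $S=|X_1|^2+|X_2|^2+|X_3|^2$. If the four vectors sum to zero and $X_4$ is the shortest, then $\sum_{i<j\le3}X_i\cdot X_j\le-S/3$. Given the lengths, this sum is centered with variance at most $S^2/(3d)$. So the inequality has probability at most $3/d$ unless $S=0$. Since $\nu^{*4}$ is maximal at the origin,
\[
\|\nu^{*4}\|_\infty\le4\|\nu\|_\infty\big(3/d+\|\nu\|_\infty^3\big).
\]

Suppose $m\le2$. Then $a(4t)\le4a(t)[24/d+a(t)^3]$. For $t\le d$,
\[
a(t)\le e^{-t}I_0(\sigma t/d)^d\le e^{-t+\sigma^2t^2/4d}\le e^{-t/2}.
\]
Iterating from $[d/4,d]$ gives $a(t)\le e^{-d/8}(d/t)^4$ for $t\ge d$. This proves the integral bound when $m\le2$.

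Still assuming $m\le2$, let $b=\int_0^\infty b_t\,dt$. Young's inequality gives
\[
\|b\|_2\le2\sigma\Big[m^2T(2d)^{-1/2}+m^{3/2}\int_T^\infty a(t)^{1/2}dt\Big]=o(1).
\]
By translation invariance and time reversal, $\sum_x\mathbb P(x,x+v\in A_t^o)=\E|J_t^v|$. Inclusion-exclusion at time $t$ therefore gives
\[
\E|A^o_{2t}|\ge(\E|A^o_t|)^2-\tfrac12\sum_{v\ne o}(\E|J_t^v|)^2 .
\]
Hence $m\ge m^2(1-\|b\|_2^2/2)$. We have shown that $m\le2$ implies $m\le3/2$.

Now $m=1$ at $\sigma=0$, and $m$ is continuous on $[0,\sigma_c)$ because $\E|A^o_t|$ decays exponentially there~\cite{BG91}. So $m\le3/2$ on that interval. Letting $\sigma\uparrow\sigma_c$ at each fixed $t$ completes the proof. \qed

\subsection{A finite-time equation for the critical point}

Take $\sigma=\sigma_c$. Recall that $g(o,v)$ is the limit, as $h\downarrow0$, of the probability that $o$ and $v$ are both active, divided by $\rho$. Both are active if a descendant of $J_T^v$ carries a stimulus mark. This has probability $\E[1-u(J_T^v)]$. There are three other ways:
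\begin{itemize}
\item a mark lies on $J_t^v$ for some $t\le T$, with probability at most $2hT=o(\rho)$;
\item a mark lies on a descendant of a merger later than $T$, with probability at most $\rho\int_T^\infty b_t(v)\,dt=O(\rho d^{-5})$;
\item disjoint paths lead from $o$ and $v$ to marks, with probability at most $\rho^2=o(\rho)$ by the BK inequality.
\end{itemize}
Thus, uniformly in $v$,
\begin{equation}\label{e:gv}
g(o,v)=\E H(J_T^v)+O(d^{-5}).
\end{equation}

For $t\le T$ we have $\tau_t\le2q_t$, so $\E|J_T^v|\le CT\max_{n\ge1}p^{*n}(v)$. This is $\tO(d^{-1})$ if $v$ is a neighbor of $o$, and $\tO(d^{-2})$ otherwise. By Eq.~(\ref{e:gv}), the same bounds hold for $g(o,v)$.

For neighbors, $g=1-1/\sigma_c$ by Eq.~(\ref{e:g}) and symmetry. Every triple of sites contains a pair of non-neighbors. The Bonferroni inequalities then give
\[
H(A)=|A|-(1-1/\sigma_c)\,\mathcal E(A)+\tO(d^{-2})|A|^3,
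\]
where $\mathcal E(A)$ is the number of edges within $A$.

Fix a neighbor $e$ of $o$, and put $J=J_T^e$ and $M=\lceil(\ln d)^4\rceil$. Let $\mathcal N$ be the number of arrows and recovery marks met by $A^o_t\cup A^e_t$ up to time $T$. It is dominated by the same count for a branching process with two ancestors. For one ancestor, the exponential moment $1+f(t)$ of that count, with parameter $\theta$, obeys
\[
f'=(e^\theta-1)[1+\sigma(1+f)^2]+(\sigma-1)f+\sigma f^2,\qquad f(0)=0 .
\]
For $\theta=c/T^2$ with $c$ small, this gives $f(T)\le1/T$. Hence $\mathbb P(\mathcal N>n)\le4e^{-cn/T^2}$, and the event $\mathcal N>M$ contributes less than any power of $1/d$ to the moments of $|J|$. In particular $\E|J|^3=\tO(d^{-1})$, and Eq.~(\ref{e:gv}) for $v=e$ becomes
\begin{equation}\label{e:fin}
1-\frac1{\sigma_c}=\frac{\E|J|}{1+\E\,\mathcal E(J)}+\tO(d^{-3}).
\end{equation}

\subsection{Comparison of consecutive dimensions}

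These estimates hold on $\Z^{d'}$ for both $d'=d$ and $d'=d+1$, with the same $T$ and $M$. Below, a \emph{coefficient} is a number of size $\tO(1)$ that is the same for both values of $d'$.

Draw $e$ and the directions of the first $M$ arrows as $M+1$ independent signed axes. Given the partition of this list into classes of equal axes, the law of the history does not depend on $d'$, up to relabeling of axes. A partition with $M+1-k$ classes has probability
\[
(d')^{-k}\prod_{i=0}^{M-k}(1-i/d'),
\]
and there are at most $(M+1)^{2k}$ such partitions. On the event $\mathcal N\le M$, the dependence on $\sigma$ is through the likelihood ratio $\sigma^n\exp[-(\sigma-1)\int_0^T|A^o_t\cup A^e_t|dt]$, where the number $n$ of arrows and the integral are both $\tO(1)$.

It follows that $\E|J|$ and $\E\,\mathcal E(J)$ are, up to $\tO(d^{-3})$, quadratic polynomials in $1/d'$ and $\sigma-1$, with coefficients in the above sense. Every term contains a factor $1/d'$, because $J$ is empty when all axes differ. Iterating Eq.~(\ref{e:fin}), starting from $\sigma_c-1=O(1/d)$, gives coefficients $s_1,s_2$ with
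\[
\sigma_c=1+s_1/d'+s_2/d'^2+\tO(d^{-3}).
\]

For $h\in[0.01,9]$, the histories longer than $M$ contribute at most $(\alpha+\beta)^M$ to $u$ in Eq.~(\ref{e:series}), which is less than any power of $1/d$. The same decomposition gives
\[
u=U_0+U_1/d'+U_2/d'^2+\tO(d^{-3}).
\]
The functions $U_i(\sigma,h)$ do not depend on $d'$, and their derivatives up to third order are $\tO(1)$. The function $U_0$ is the truncated series of the branching process, so $\partial_hU_0\le-K^{-2}$.

By Eq.~(\ref{e:sand}), the critical values of $h_{0.1}$ and $h_{0.9}$ are within $O(1/d)$ of the mean-field values $1/90$ and $8.1$. Expanding $u=1-\eta$ about these values and $\sigma=1$, and solving for $h_\eta$, we obtain coefficients $B_1,B_2$ with
\[
\Delta_c(d')=\Delta_{\rm MF}+B_1/d'+B_2/d'^2+\tO(d^{-3}).
\]
Equation~(\ref{e:floor}) forces $B_1\ge0.4$ for large $d$. Therefore
\[
\Delta_c(d)-\Delta_c(d+1)=\frac{B_1}{d(d+1)}+\tO(d^{-3})>0 ,
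\]
which proves Theorem~\ref{t:dim}. \qed

\section{Concluding remarks}

For two-state elements on homogeneous networks of large degree, the dynamic range rises up to the exact critical point and falls beyond it. The proof uses no critical exponent. The singular part of the response enters only through the monotonicity of $\sigma(1-\rho_0)$. This is why the result also covers one- and two-dimensional lattices with wide neighborhoods, whose exponents are not expected to be those of mean-field theory.

The bounds also identify a structural quantity that controls the gain over mean field. For $\sigma_c\le16/15$, Eqs.~(\ref{e:floor}) and~(\ref{e:sand}) give
\[
1+\frac{\sigma_c-1}{5}\le10^{(\Delta_c-\Delta_{\rm MF})/10}\le\frac1{1-9(\sigma_c-1)} .
\]
The gain in decibels is thus comparable to the shift of the critical branching parameter.

Three parts of the picture in Ref.~\cite{AC} are not proved here. For $d\le17$ we have excluded a subcritical maximum, but not a supercritical one. The decrease with $d$ is established only beyond a dimension that we have not computed. Finally, our proofs rely on duality and monotonicity, and we make no claim for a positive refractory period.

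\appendix*
\section{Proof of Lemma~\ref{l:crit}}

Let $q_t(x,y)$ be the kernel of the random walk on $G$ with jump rate $\sigma$.

\emph{Part (a).} We follow Griffeath~\cite{Gr}. Start with weight $w(o)=1$ and zero elsewhere. An arrow from $x$ to $y$ adds $w(x)$ to $w(y)$, a recovery mark resets the weight to zero, and all weights decay at rate $\sigma-1$. The support of $w_t$ is $A_t$, its mean is $q_t(o,\cdot)$, and its total mass is a martingale. Each mark changes one weight, so $V(t)=\E\|w_t\|_2^2$ satisfies
\[
V(t)=q_{2t}(o,o)+(1+\sigma)\int_0^tq_{2(t-s)}(o,o)V(s)\,ds .
\]
The kernel of this renewal equation has mass $(1+\sigma)/[2\sigma(1-\pi)]$, which is less than 1 when $\sigma(1-2\pi)>1$. The variance $(1+\sigma)\int_0^tV$ of the martingale is then bounded, and the process survives.

\medskip
\emph{Part (b).} Fix $\sigma>1$. We prove survival for large $z$, with constants $c,C$ depending only on $\sigma$. Fix $t\ge1$ with $e^{(\sigma-1)t}\ge200$, and let $N=\lceil z^{3/4}\rceil$. Call a nonempty set $F$ a \emph{trap} if $q_t(x,F)\ge1/50$ for all $x\in F$.

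\emph{Step 1: growth in a trap.} A branching random walk started at $x\in F$ has on average at least 4 particles in $F$ at time $t$. Choose a constant $k$ such that this mean is still at least 3 after discarding histories with more than $k$ births. The law of the number of births does not depend on $G$, so neither does $k$.

Start the contact process from $n\le N$ sites of $F$, and reveal their families one at a time. Stop a family, with score zero, if it attempts more than $k$ births or sends an arrow to an initial or previously reached site. Otherwise its score is the number of its members in $F$ at time $t$. Different families use the marks of disjoint sets of sites, and each arrow hits a forbidden site with conditional probability at most $(k+1)N/z$. For large $z$ the scores therefore have conditional means at least $5/2$, and they lie in $[0,k+1]$.

By Azuma's inequality, $F$ contains at least $2n$ active sites at time $t$ with probability at least $1-e^{-cn}$. Only marks within distance $k$ of $F$ are used.

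\emph{Step 2: a chain of traps gives survival.} Suppose that, for some $D\in[k,\sqrt z]$, there are traps $F_0,F_1,\dots$ with
\begin{equation}\label{e:chain}
{\rm dist}(F_i,F_j)\ge D|i-j|,\qquad{\rm dist}(x,F_{i+1})\le100D\quad(x\in F_i).
\end{equation}
Call a trap full if it has at least $N$ active sites, and run the process for $\lceil e^{z^{2/3}}\rceil$ steps of length $t$. By Step 1, a full trap is full after every step with probability $1-o(1)$.

Divide the steps into rounds of $\lceil200\sqrt z\rceil$ steps. In one round, activity in $F_i$ can follow a prescribed path to $F_{i+1}$, with probability at least $c/z$ per edge. It can then double repeatedly until $F_{i+1}$ is full, with probability at least $\prod_{j\ge0}(1-e^{-c2^j})>0$. So each round succeeds with conditional probability at least $e^{-z^{0.6}}$.

Consequently, if $F_i$ starts full, then $F_i$ and $F_{i+1}$ both end full with probability $1-o(1)$, uniformly in the configuration. This remains true for the process restricted to sites within distance $100D$ of $F_i\cup F_{i+1}$. These regions are disjoint when their indices differ by more than 201. The standard comparison with oriented percolation of bounded dependence range and density near 1~\cite{LSS,Lig} gives survival.

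\emph{Step 3: geometry.} Let $r=\lfloor\sqrt z\rfloor$, and let $B$ be the ball of radius $r$ about $o$. We distinguish three cases.

\emph{Case 1: the matrix $(q_t(x,y))_{x,y\in B}$ has operator norm at least $1/2$.} Suppose $B$ contains no trap. Removing sites one at a time, we can order $B$ so that $q_t(x_i,\{x_i,x_{i+1},\dots\})<1/50$ for every $i$. The upper triangular part of the matrix then has row sums below $1/50$ and column sums at most 1. By Schur's test the whole matrix has norm at most $2/\sqrt{50}<1/2$, a contradiction. So $B$ contains a trap. Its images centered at spacing $3r$ along a geodesic ray satisfy Eq.~(\ref{e:chain}) with $D=r$.

\emph{Case 2: $G$ has at most quadratic volume growth.} We use the theorem of Trofimov and Woess (Theorem 2.1 in Ref.~\cite{TT}). It provides a normal subgroup of ${\rm Aut}(G)$ with finite orbits, called blocks, whose quotient $Q$ is finitely generated, virtually nilpotent, and acts on the blocks with finite stabilizers. By the growth assumption, $Q$ has a normal subgroup $\Z$ or $\Z^2$ of finite index. The centralizer $Q_0$ of this subgroup is normal and has index at most 12, the largest order of a finite subgroup of $GL_2(\Z)$. The transfer map gives a nonzero homomorphism $\phi:Q_0\to\Z$.

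Let $O$ be the union of the blocks in the $Q_0$-orbit of the block of $o$. Since stabilizers are finite, $\phi$ defines a function on $O$, which $Q_0$ shifts by constants. Every site is within distance 11 of $O$. Put
\[
\ell=\max\{\phi(y):y\in O,\ {\rm dist}(o,y)\le23\}.
\]
Following a geodesic by nearby points of $O$ gives $|\phi(x)-\phi(y)|\le\ell\,{\rm dist}(x,y)$ on $O$, so $\ell>0$. From every point of $O$, one can raise $\phi$ by exactly $\ell$ within distance 23.

The walk on blocks lifts to a symmetric random walk $Y_t$ on $Q$, by spreading each step uniformly over a coset of the stabilizer. Symmetry gives $\mathbb P(Y_t\in Q_0)\ge1/12$, and on this event $\phi(Y_t)$ is symmetric about zero. Choose a constant integer $D\ge k$ such that more than $D$ jumps by time $t$ have probability at most $1/50$. Set
\[
F_i=\{x\in O:|\phi(x)-3iD\ell|\le D\ell\}.
\]
Then $q_t(x,F_i)\ge1/24-1/50>1/50$ for $x\in F_i$, and Eq.~(\ref{e:chain}) holds.

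\emph{Case 3: neither of the above.} Tessera and Tointon (Corollary 1.5 in Ref.~\cite{TT}) showed that there is an absolute $\varepsilon>0$ such that, unless growth is at most quadratic, every ball of radius $n$ has at least $\varepsilon n^3$ sites. Under this condition, the $n$-step return probability of the lazy walk is at most $C(z/n)^{3/2}$~\cite{LOG}. Averaging over the number of steps gives $q_s(o,o)\le C(z/s)^{3/2}$.

Take $n=\lfloor r/(2\sigma t)\rfloor$. Since Case 1 fails, $q_{nt}(o,o)$ is at most $2^{-n}$ plus the probability of more than $r$ jumps by time $nt$. As $q_s(o,o)$ decreases with $s$, it is at most $Ce^{-c\sqrt z}$ for all $s\ge nt$. After any jump, the walk is at $o$ with probability at most $1/z$. So the expected time spent at $o$ after the first jump satisfies
\[
\frac{\pi}{\sigma(1-\pi)}\le\frac{nt}{z}+Cz^4e^{-c\sqrt z}+C\int_{z^4}^\infty(z/s)^{3/2}ds\longrightarrow0 .
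\]
Part (a) now gives survival. \qed

\end{document}
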